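\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newcommand{\ddiff}{\mathbf{d}}
\newcommand{\ima}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}

\title{The high-dimensional limit of the blocks of a Unitary Brownian Motion: a short proof from It\^o's isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{abstract}
Cut a Brownian motion on $U(nd)$ into $n^2$ blocks of size $d\times d$. Ulrich proved that, for fixed $n$ and $d\to\infty$, the expected mixed $*$-moments of these blocks converge to those of a free L\'evy process on the dual group $U\langle n\rangle$, defined by a free stochastic equation in a tracial probability space. The case $n=1$ is a theorem of Biane.\newline
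We give a short proof that assumes neither result. It\^o's isometry shows that the $L^2$ error of an Euler scheme for the equation is exactly the same in every dimension and in the free case. The Cauchy--Schwarz inequality then reduces the convergence to Wick's formula for Gaussian matrices. All times and all adjoints are treated at once, with no differential equations for the mixed moments and without the free It\^o formula.
\end{abstract}

\section{The Brownian motion on the Unitary group and its known limits}

Throughout, $A$ is a von Neumann algebra with a faithful normal tracial state $\phi$, which is the usual setting of free stochastic calculus.\footnote{If the free Brownian motions below are given in a $*$-algebra with a tracial state, one passes to the von Neumann algebra that they generate in their GNS representation. This changes no moment.} We write $\tr$ for the normalized trace of a matrix, $\ima$ for the imaginary unit and $\ddiff$ for differentials.

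\begin{defi}
An additive free Brownian motion is a family $(x_t)_{t\geq0}$ of self-adjoint elements of $A$, with $x_0=0$ and free increments, such that $x_t-x_s$ is centered semicircular of variance $t-s$ for $s<t$.
\end{defi}

\begin{defi}
The hermitian Brownian motion of size $N$ is the continuous centered Gaussian process $H$ of hermitian $N\times N$ matrices with
$$\E[H_{ab}(s)H_{a'b'}(t)]=\frac{\min(s,t)}{N}\,\delta_{ab'}\delta_{ba'}.$$
The Brownian motion on $U(N)$ is the solution, which takes unitary values, of
\begin{equation}\label{eqU}
\ddiff U_t=\ima\,\ddiff H_t\,U_t-\tfrac12U_t\,\ddiff t,\qquad U_0=I.
\end{equation}
\end{defi}

Biane \cite{Bia} showed that $U$ converges, as $N\to\infty$, to the free unitary Brownian motion. Ulrich \cite{Ulr} extended this to the $d\times d$ blocks of $U$ when $N=nd$; his result is Theorem \ref{main} below. We know of three proofs of it.
\begin{itemize}
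\item Ulrich derives a system of differential equations for expected products of traces, with four cases according to the positions of the adjoints. He derives a second system from the free It\^o formula and compares the two. To handle several times, both systems are derived again with coefficients that depend on the past.
\item C\'ebron and Ulrich \cite[Section 4]{CU} start from Biane's theorem. They pass to the blocks by asymptotic freeness from the matrix units, and recognize the limit through its Sch\"urmann triple. This deduction is brief once those results are available, and it gives almost sure convergence.
\item Gilliers \cite{Gil} uses an algebra of coloured Brauer diagrams. He also covers real and quaternionic entries and rectangular blocks.
\end{itemize}

We shall instead approximate $U_t$ by a polynomial in the increments of $H$. This general strategy is not ours. Euler schemes for free diffusions appear in \cite{BS2}. Wei and Yin \cite{WY}, who credit Guionnet and Shlyakhtenko \cite{GS}, pass through Euler schemes to obtain limits of self-adjoint matrix diffusions, using operator norm estimates and strong convergence. Driver et al.\ \cite[Theorems 1.11 and 1.14]{DHH} approximate Brownian motions on matrix groups by products like ours, with a constant that depends on the dimension, and prove a free counterpart.

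Two observations make the strategy short here. The $L^2$ error can be computed exactly and does not depend on the dimension (Lemma \ref{euler}). Moreover, $L^2$ control suffices for moments of every order, provided that the factors are replaced one at a time (Section \ref{rec}). The only large-dimensional limit that we need is Voiculescu's for Gaussian matrices, and we include its proof.

\section{The Unitary Dual Group and L\'evy processes}

Dual groups are due to Voiculescu \cite{Vo1}. We need only one of them. The integer $n\geq1$ is fixed from now on.

\begin{defi}[Unitary Dual Group]
$U\langle n\rangle$ is the universal unital $*$-algebra generated by the entries of a unitary matrix $(u_{ij})_{1\leq i,j\leq n}$. Its coproduct, with values in the free product of two copies of $U\langle n\rangle$, is $\Delta u_{ij}=\sum_ku_{ik}^{(1)}u_{kj}^{(2)}$. Its counit is $\delta(u_{ij})=\delta_{ij}$.
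\end{defi}

\begin{defi}[Free L\'evy process]
A free L\'evy process on $U\langle n\rangle$ is a family $(J_{st})_{0\leq s\leq t}$ of unital $*$-homomorphisms $U\langle n\rangle\to A$ with the following properties.
\begin{itemize}
\item (Increment property) $\sum_kJ_{st}(u_{ik})J_{tr}(u_{kj})=J_{sr}(u_{ij})$ for $s\leq t\leq r$.
\item (Stationarity) $\phi\circ J_{st}=\phi\circ J_{0,t-s}$.
\item (Freeness) The ranges of $J_{t_0t_1},\ldots,J_{t_{k-1}t_k}$ are free if $t_0\leq\ldots\leq t_k$.
\item (Weak continuity) $\phi\circ J_{st}\to\delta$ pointwise as $t\downarrow s$.
\end{itemize}
\end{defi}

Let $U$ be the Brownian motion on $U(nd)$, and let $[M]_{ij}$ denote the $(i,j)$ block of size $d\times d$ of a matrix $M$. We put\footnote{In \cite{Ulr} the formulas for $j_{st}$ and $J_{st}$ do not display the dependence on $s$. Given their values for $s=0$, the increment property forces the formulas used here. Assertion (a) of Theorem \ref{main} is the meaning given to convergence in \cite[Section 4]{Ulr}.}
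$$j^{\langle d\rangle}_{st}(u_{ij})=[U_s^*U_t]_{ij}.$$

\begin{thm}[Main Theorem, \cite{Ulr}]\label{main}
In the tracial space $(A,\phi)$, let $X_{ii}$ $(1\leq i\leq n)$ and $\sqrt2X^{(1)}_{ij},\sqrt2X^{(2)}_{ij}$ $(1\leq i<j\leq n)$ be mutually free additive free Brownian motions. For $i<j$ put $X_{ij}=X_{ji}^*=X^{(1)}_{ij}+\ima X^{(2)}_{ij}$. Let $\Psi_t\in\mathcal M_n(A)$ be the solution of
\begin{equation}\label{eqPsi}
\ddiff\Psi_t=\frac{\ima}{\sqrt n}\,\ddiff X_t\,\Psi_t-\frac12\Psi_t\,\ddiff t,\qquad\Psi_0=I.
\end{equation}
\begin{enumerate}
\item[(a)] For all indices $i_p,j_p$, times $t_p\geq0$ and exponents $\epsilon_p\in\{\varnothing,*\}$,
$$\lim_{d\to\infty}\E\,\tr\big([U_{t_1}]_{i_1j_1}^{\epsilon_1}\cdots[U_{t_r}]_{i_rj_r}^{\epsilon_r}\big)=\phi\big(\Psi_{i_1j_1}(t_1)^{\epsilon_1}\cdots\Psi_{i_rj_r}(t_r)^{\epsilon_r}\big).$$
\item[(b)] Each $\Psi_t$ is unitary, and $J_{st}(u_{ij})=(\Psi_s^*\Psi_t)_{ij}$ defines a free L\'evy process on $U\langle n\rangle$. The joint $*$-moments of $(j^{\langle d\rangle}_{st})_{s\leq t}$ under $\E\circ\tr$ converge to those of $(J_{st})_{s\leq t}$ as $d\to\infty$.
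\end{enumerate}
\end{thm}

As usual, the solution of \eqref{eqPsi} is the adapted, norm-continuous one given by Picard iteration. Stochastic integrals of adapted $L^2$-continuous processes, classical or free, are $L^2$ limits of left-endpoint Riemann sums. See \cite{KS,BS1} for the free case. We use nothing else from free stochastic calculus.

\section{Convergence of the driving noise}

\subsection{Notations}

We treat the free case as the value $d=\infty$ of the dimension.
\begin{itemize}
\item For $d<\infty$, $A_d$ is the algebra of $d\times d$ random matrices whose entries have moments of all orders, and $\phi_d=\E\circ\tr$. We put $S=H$ and $Y=U$, viewed as $n\times n$ matrices of blocks.
\item For $d=\infty$, we put $(A_d,\phi_d)=(A,\phi)$, $S=X/\sqrt n$ and $Y=\Psi$.
\end{itemize}
For every $d\leq\infty$, the processes $S$ and $Y$ take values in $\mathcal M_n(A_d)$, and
\begin{equation}\label{eqY}
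\ddiff Y_t=\ima\,\ddiff S_t\,Y_t-\tfrac12Y_t\,\ddiff t,\qquad Y_0=I.
\end{equation}
The entries of $S$ are centered, and their covariance does not depend on $d$:
\begin{equation}\label{cov}
\phi_d\big(S_{ij}(s)S_{kl}(t)\big)=\frac{\min(s,t)}{n}\,\delta_{il}\delta_{jk}.
\end{equation}

We equip $\mathcal M_n(A_d)$ with the tracial state $\tau(M)=\frac1n\sum_i\phi_d(M_{ii})$. We write $\|x\|_2^2=\phi_d(x^*x)$ on $A_d$ and $\|M\|_2^2=\tau(M^*M)$ on $\mathcal M_n(A_d)$. Thus $\|x^*\|_2=\|x\|_2$ and $\|M_{ij}\|_2\leq\sqrt n\,\|M\|_2$.

Let $B_{st}\subset A$ be the von Neumann algebra generated by the entries of $X_u-X_s$ for $s\leq u\leq t$. By associativity of freeness, the algebras attached to non-overlapping intervals are free. An element of $\mathcal M_n(A_d)$ is \emph{known at time $t$} if it is $\sigma(H_u,u\leq t)$-measurable (for $d<\infty$), or has its entries in $B_{0t}$ (for $d=\infty$). A process $F$ is adapted if each $F_t$ is known at time $t$.

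A \emph{polynomial} is a noncommutative polynomial in finitely many of the symbols $S_{ij}(t)$, with coefficients that do not depend on $d$. It can be evaluated in every $A_d$. Since $S_{ij}^*=S_{ji}$, its adjoint is again a polynomial.

\subsection{The Gaussian limit}

The next lemma is due to Voiculescu \cite{Vo2}, and the proof is the classical one (see \cite[Lecture 22]{NS}). Recall Wick's formula: the expectation of a product $x_1\cdots x_k$ of centered jointly Gaussian variables is the sum, over all pairings $\pi$ of $\{1,\ldots,k\}$, of $\prod_{\{p,q\}\in\pi}\E[x_px_q]$. For linear combinations of free centered semicircular elements, the same formula holds with $\phi$ in place of $\E$ and with non-crossing pairings only \cite[Lecture 8]{NS}.

\begin{lm}\label{gauss}
For every polynomial $Q$, we have $\phi_d(Q)\to\phi_\infty(Q)$ as $d\to\infty$.
\end{lm}

\begin{proof}
We may take $Q=x_1\cdots x_k$, where each $x_p$ is some $S_{ij}(t)$. Odd moments vanish, so let $k\geq2$ be even. Let $c_{pq}=\phi_d(x_px_q)$ be given by \eqref{cov}, and put $c_\pi=\prod_{\{p,q\}\in\pi}c_{pq}$. Then $\phi_\infty(Q)$ is the sum of $c_\pi$ over non-crossing pairings.

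For $d<\infty$ we have $\E[(x_p)_{ab}(x_q)_{a'b'}]=c_{pq}\delta_{ab'}\delta_{ba'}/d$. Expanding the trace gives $\phi_d(Q)=\sum_\pi c_\pi w(\pi)$, where
$$w(\pi)=d^{-1-k/2}\,\sharp\big\{a\in\{1,\ldots,d\}^k:\ a_p=a_{\pi(p)+1}\text{ for all }p\big\}.$$
Here $\pi(p)$ is the partner of $p$, and positions are read modulo $k$.

For $k=2$ we have $w(\pi)=1$. Let $k\geq4$. If $\pi$ contains a pair $\{p,p+1\}$, then $a_{p+1}$ is unconstrained and $a_p=a_{p+2}$. Deleting this pair therefore leaves $w(\pi)$ unchanged, and it neither creates nor removes a crossing. If there is no such pair, then $\pi$ has a crossing and each index is tied to another one, so there are at most $d^{k/2}$ choices and $w(\pi)\leq1/d$. By induction, $w(\pi)=1$ if $\pi$ is non-crossing and $w(\pi)\leq1/d$ otherwise.
\end{proof}

\section{Convergence of the mixed moments}

\subsection{An Euler scheme whose error does not depend on the dimension}

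We first recall It\^o's isometry in the form that we need.

\begin{lm}\label{iso}
Let $d\leq\infty$. If $b\in\mathcal M_n(A_d)$ is known at time $s$, and $F$ is an adapted $L^2$-continuous process on $[s,t]$ with values in $\mathcal M_n(A_d)$, then
$$\Big\|b+\ima\int_s^t\ddiff S_u\,F_u\Big\|_2^2=\|b\|_2^2+\int_s^t\|F_u\|_2^2\,\ddiff u.$$
\end{lm}

\begin{proof}
Let $D=S_v-S_u$ with $u<v$, and let $M$ be known at time $u$. Then
$$\tau(DM)=0\qquad\text{and}\qquad\tau(D^2M)=(v-u)\,\tau(M).$$
For $d<\infty$ this follows from independence, since $\E D=0$ and $\E D^2=(v-u)I$. For $d=\infty$ the same two identities hold with $\phi$ applied entrywise, and $\phi(xy)=\phi(x)\phi(y)$ for $x\in B_{uv}$ and $y\in B_{0u}$.

Since $\tau$ is a trace, the terms of a Riemann sum $b+\ima\sum_k(S_{u_{k+1}}-S_{u_k})F_{u_k}$ are therefore orthogonal, with squared norms $\|b\|_2^2$ and $(u_{k+1}-u_k)\|F_{u_k}\|_2^2$. Let the mesh tend to zero.
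\end{proof}

For $s\leq t$ and $m\geq1$, put $h=(t-s)/m$, $D_k=S_{s+kh}-S_{s+(k-1)h}$ and
$$E^m_{st}=e^{-(t-s)/2}\,(I+\ima D_m)\cdots(I+\ima D_1).$$
The entries of $E^m_{st}$ are polynomials.

\begin{lm}\label{euler}
For every $d\leq\infty$,
$$\|Y_t-E^m_{st}Y_s\|_2^2=1-e^{-(t-s)}\Big(1+\frac{t-s}{m}\Big)^m.$$
In particular this error tends to $0$ as $m\to\infty$, uniformly in $d$.
\end{lm}

\begin{proof}
By \eqref{eqY}, the process $V_u=e^{u/2}Y_u$ satisfies $\ddiff V_u=\ima\,\ddiff S_u\,V_u$. Lemma \ref{iso} gives $\|V_u\|_2^2=1+\int_0^u\|V_v\|_2^2\,\ddiff v$, hence $\|V_u\|_2^2=e^u$.

Let $b$ be known at time $v$, and define $\kappa$ by $\|V_v-b\|_2^2=e^v-\kappa$. By Lemma \ref{iso}, $\|V_u-b\|_2^2=e^u-\kappa$ for all $u\geq v$. Now make one Euler step, $b'=(I+\ima(S_{v+h}-S_v))\,b$. Then
$$V_{v+h}-b'=V_v-b+\ima\int_v^{v+h}\ddiff S_u\,(V_u-b),$$
and Lemma \ref{iso} gives
$$\|V_{v+h}-b'\|_2^2=e^v-\kappa+\int_v^{v+h}(e^u-\kappa)\,\ddiff u=e^{v+h}-(1+h)\kappa.$$
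So each step multiplies $\kappa$ by $1+h$. Start from $v=s$ and $b=V_s$, for which $\kappa=e^s$. After $m$ steps,
$$\|V_t-(I+\ima D_m)\cdots(I+\ima D_1)V_s\|_2^2=e^t-(1+h)^me^s.$$
It remains to divide by $e^t$.
\end{proof}

\subsection{Recurrence}\label{rec}

A \emph{letter} is one of the symbols $Y_{ij}(t)$ or $Y_{ij}(t)^*$. By Lemma \ref{euler} with $s=0$, for each letter $y$ and each $\varepsilon>0$ there is a polynomial $P$ such that
\begin{equation}\label{approx}
\|y-P\|_2\leq\varepsilon\qquad\text{for all }d\leq\infty.
\end{equation}
Part (a) of Theorem \ref{main} is the case $Q=1$ of the following statement.

\begin{prop}\label{words}
For all letters $y_1,\ldots,y_r$ and every polynomial $Q$,
$$\lim_{d\to\infty}\phi_d(y_1\cdots y_rQ)=\phi_\infty(y_1\cdots y_rQ).$$
\end{prop}

\begin{proof}
We argue by induction on $r$. The case $r=0$ is Lemma \ref{gauss}.

Let $r\geq1$. The operator norm of $y_1\cdots y_{r-1}$ is at most a constant $C$ for all $d\leq\infty$, because for finite $d$ each letter is a block of a unitary matrix. Also $K=\sup_{d\leq\infty}\|Q\|_2$ is finite, by Lemma \ref{gauss} applied to $Q^*Q$. Choose $P$ as in \eqref{approx} for the letter $y_r$. By the Cauchy--Schwarz inequality, for all $d\leq\infty$,
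$$\big|\phi_d(y_1\cdots y_rQ)-\phi_d(y_1\cdots y_{r-1}PQ)\big|\leq\|y_1\cdots y_{r-1}(y_r-P)\|_2\,\|Q\|_2\leq CK\varepsilon.$$
The induction hypothesis applies to $y_1,\ldots,y_{r-1}$ and the polynomial $PQ$. Hence
$$\limsup_{d\to\infty}\big|\phi_d(y_1\cdots y_rQ)-\phi_\infty(y_1\cdots y_rQ)\big|\leq2CK\varepsilon.$$
Since $C$ and $K$ do not depend on $\varepsilon$, the limit is zero.
\end{proof}

\section{The limit is a free L\'evy process}

We now prove part (b) of Theorem \ref{main}. We use two classical symmetries of $U$, both consequences of uniqueness in law for \eqref{eqU}.
\begin{enumerate}
\item[(i)] $U_tU_s^*$ has the law of $U_{t-s}$. Indeed, $v\mapsto U_{s+v}U_s^*$ solves \eqref{eqU} with the noise $H_{s+v}-H_s$.
\item[(ii)] The process $(U_t^*)$ has the law of $(U_t)$. Indeed, it solves \eqref{eqU} with the noise $-\int_0^tU_u^*\,\ddiff H_u\,U_u$. This is a hermitian Brownian motion by L\'evy's characterization, because conjugation by a unitary is an isometry of the Euclidean space of hermitian matrices.
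\end{enumerate}

\noindent\textbf{Unitarity and convergence.} The numbers $\|Y_t^*Y_t-I\|_2^2$ and $\|Y_tY_t^*-I\|_2^2$ are fixed linear combinations of moments of letters. They vanish for finite $d$, hence for $d=\infty$ by (a). So $\Psi_t$ is unitary and $J_{st}$ is well defined. The entries of $Y_s^*Y_t$ are sums of products of letters, so (a) also gives the convergence of $(j_{st}^{\langle d\rangle})$ to $(J_{st})$.

\medskip
\noindent\textbf{Increment property and weak continuity.} The first is the identity $\Psi_s^*\Psi_t\Psi_t^*\Psi_r=\Psi_s^*\Psi_r$. The second holds because $\Psi_s^*\Psi_t\to I$ in norm as $t\downarrow s$.

\medskip
\noindent\textbf{Stationarity.} By (ii), (i) and (ii) again, the matrices $U_s^*U_t$, $(U_tU_s^*)^*$, $U_{t-s}^*$ and $U_{t-s}$ have the same law. Letting $d\to\infty$ gives $\phi\circ J_{st}=\phi\circ J_{0,t-s}$.

\medskip
\noindent\textbf{Freeness.} Since $\Psi_s$ is unitary, Lemma \ref{euler} shows that $E^m_{st}\to\Psi_t\Psi_s^*$ in $L^2$. The entries of $E^m_{st}$ lie in $B_{st}$. So do those of $\Psi_t\Psi_s^*$, because the trace-preserving conditional expectation onto $B_{st}$ is $L^2$-continuous. Hence the families of entries of the matrices $\Psi_s\Psi_t^*=(\Psi_t\Psi_s^*)^*$, taken over non-overlapping intervals, are $*$-free.

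By (ii) and (a), replacing the process $\Psi$ by $\Psi^*$ does not change the joint $*$-distribution of the entries. This replacement turns $\Psi_s\Psi_t^*$ into $\Psi_s^*\Psi_t$, so the increments of $J$ are free. The proof of Theorem \ref{main} is complete.\qed

\section{Conclusion}

The convergence in Ulrich's theorem, and in Biane's for $n=1$, follows from Wick's formula, It\^o's isometry and the Cauchy--Schwarz inequality. No mixed moment of $U$ or $\Psi$ has to be computed, and the limit needs no separate identification, because the same polynomials approximate both processes with the same error.

The convergence obtained is that of expected moments, as in \cite{Ulr}. We have not addressed its rate, nor the almost sure version proved in \cite{CU}.

\end{document}
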